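\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rank}{\mathit{rank}}

\begin{document}
\title{\bf Minimum cost matchings in random instances of the Student/Project Allocation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Student/Project Allocation problem} ({\sc spa}) asks for an assignment of students to projects that respects capacities on both projects and lecturers. Optimality criteria for {\sc spa} are usually compared by simulation on random instances. We solve such instances in the limit, for independent students and many copies of a fixed set of lecturers and projects without lower quotas. For lists of bounded length with bounded weights, we give a variational formula for the maximum weight per student. This formula determines the limiting set of attainable profiles. For complete lists drawn according to project popularity, with enough places for everyone, we obtain the limit of the minimum average rank. With $n$ students, $n$ projects of capacity one and uniformly random lists, the limit is
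\[
1+\sup_{K,\;y\in[0,1]^K}\ \sum_{k=1}^K\bigl(y_1y_2\cdots y_k-y_k-(1-y_k)\ln(1-y_k)\bigr).
\]
This settles a problem studied by Parviainen in 2004, who gave the bounds $\pi^2/6$ and $2$. The constant exceeds $1.830$, and an uncertified numerical evaluation gives $1.8308$. In the same case we prove that, with high probability, the worst rank in every minimum cost perfect matching is $(1+o(1))\ln n$, which is asymptotically the least possible.
\end{abstract}

\section{Introduction}
In {\sc spa}, students rank the projects that lecturers offer, and every project and lecturer can take a limited number of students. The \emph{profile} of a matching records how many students receive their first choice, their second choice, and so on. Its \emph{cost} is the sum of the ranks received, and its \emph{degree} is the largest of them. Many criteria based on these quantities can be optimised efficiently. Whoever runs an allocation scheme also needs to know how good the optimum will be, and how it depends on the capacities, the list lengths and the popularity of the projects.

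\subsection{Profile-based optimality and random instances}
Kwanashie, Irving, Manlove and Sng \cite{KIMS} gave algorithms for \emph{greedy} and \emph{generous} maximum matchings in {\sc spa}. These optimise the profile lexicographically, from the best and the worst rank respectively. They compared both with minimum cost maximum matchings on random instances with uneven capacities and popularities. The cost appeared to be proportional to the number of students. The degree of a minimum cost matching stayed near that of a generous one, although minimising cost offers no explicit protection to the worst-off student. Our aim is to replace observations of this kind by limit theorems with explicit constants.

\subsection{Random assignment with ranks as costs}
To our knowledge the limiting cost was unknown even in the simplest case, in which $n$ students rank $n$ projects of capacity one independently and uniformly at random. We call this the \emph{uniform market}. Parviainen \cite{Par04} showed that its expected minimum average rank is asymptotically between $\pi^2/6$ and $2$, and studied it by simulation. The quantity has since become a benchmark for assignment mechanisms \cite{Nik22,OK23}. For the expected degree of a minimum cost matching, the value $\log_2 n$ has been reported \cite{OK23}, and it has been contrasted with the degree of about $\ln n$ achieved by rules that favour the worst-off \cite{DP}.

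\subsection{Other models and approaches}
For independent continuous costs, Aldous \cite{Ald01} proved the limit $\pi^2/6$ predicted by M\'ezard and Parisi \cite{MP85}. He built an optimal matching on an infinite tree from a solution of a distributional fixed-point equation. Other models with independent atomless weights are treated in \cite{Was12,ELMP24,ELMP26}. For unweighted sparse graphs, variational formulae are known for the size of a maximum matching, also with capacities and other local constraints \cite{FM12,BLS13,LLM13,Sal13}.

Ranks fit neither setting. They are integers, so ties are frequent, and the ranks on one list are dependent. With ties, the fixed-point equation may have several solutions with different values, as it already does in the unweighted case. The main task is therefore to identify the limit; for bounded lists its mere existence is to be expected from local approximation arguments such as \cite{EL10}.

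\subsection{Our contribution}
Section \ref{defs} defines the random models. They have independent students, many copies of a fixed department, and no lower quotas.

Section \ref{weight} treats lists of bounded length with bounded weights. Theorem \ref{main} expresses the limiting maximum weight per student as a minimum over distributions of prices. The types and weights on a list may depend on each other arbitrarily, ties are allowed, and no uniqueness of fixed points is assumed. All project and lecturer capacities enter through one convex function. Section \ref{profiles} deduces the limiting set of attainable profiles (Theorem \ref{body}).

Section \ref{complete} treats complete lists drawn according to popularity, when there is a place for every student. Theorem \ref{cost} gives the limiting minimum average rank, and in particular solves the uniform market. Section \ref{degree} shows that, in the uniform market, every minimum cost maximum matching has degree $(1+o(1))\ln n$ with high probability (Theorem \ref{deg}). The typical degree is thus below $\log_2 n$ and asymptotically equal to that of a generous maximum matching. Section \ref{numbers} evaluates the constants, and Section \ref{concl} lists what remains open.

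We borrow several ideas. Matching by comparing messages on a tree comes from \cite{Ald01}, and passing through a fractional matching from \cite{Ald92}. Obtaining a dual solution by averaging two messages appears, for ordinary matchings, in \cite{BBCKM}. Lemma \ref{concave} adapts a concavity argument of \cite{DRY11}. Lemma \ref{augment} is a short augmenting path argument of the kind used in \cite{FS07}.

\section{Preliminary definitions}
\label{defs}
A \emph{department} consists of a finite set $J$ of projects, partitioned into sets $J_k$, one for each lecturer $l_k$. Project $j$ has an integer capacity $c_j\ge1$, and lecturer $l_k$ has an integer capacity $d_k\ge1$. Our instances have $m$ disjoint copies of one fixed department and $n$ students. Limits are taken as $m\to\infty$ with $n/m\to\alpha\in(0,\infty)$. A copy of project $j$ has \emph{type} $j$.

An \emph{application} joins a student to a project on her list. A \emph{matching} $M$ is a set of applications, at most one for each student, that respects all capacities. Its profile $\rho(M)$ has as $r$th component the number of its applications of rank $r$. An event holds \emph{with high probability} if its probability tends to $1$. We use two models of preferences.

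\begin{enumerate}
\item In the \emph{bounded-list model}, $R$ is fixed, and $\mu$ is any distribution on \emph{patterns} $((j_1,w_1),\dots,(j_R,w_R))$, where $j_r\in J$ and the real weights $w_r$ are bounded. Each student independently draws a pattern. Her $r$th application has weight $w_r$ and goes to the project of type $j_r$ in an independent, uniformly random department. Shorter lists are modelled by negative weights. We write $\OPT$ for the maximum weight of a matching.
\item In the \emph{complete-list model}, a project of type $j$ has a fixed \emph{popularity} $\lambda_j>0$, where $\sum_j\lambda_j=1$. Each student independently ranks all projects by drawing them without replacement, with probabilities proportional to popularity.
\end{enumerate}
The uniform market is the complete-list model with $|J|=1$, all capacities equal to $1$, and $m=n$.

A department that receives $a_j$ applications of each type $j$ can accept
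\[
\capa(a)=\sum_k\min\Bigl\{d_k,\ \sum_{j\in J_k}\min\{c_j,a_j\}\Bigr\}
\]
of them. Let $\bar c$ be the largest value of $\capa$. The sets of applications that a department can accept are the independent sets of a loopless laminar matroid with rank function $\capa$. Matchings correspond to integral flows in the network
\[
\text{source}\to\text{students}\to\text{projects}\to\text{lecturers}\to\text{sink},
\]
so a fractional matching never has weight greater than $\OPT$. We refer to \cite{Sch03} for standard facts about flows and matroids.

For $z\in[0,\infty)^J$, let $\varphi(z)=\E\,\capa(a)$, where the $a_j$ are independent Poisson variables with means $z_j$. For $x\in[0,1]^J$ define
\begin{equation}
\label{Lambda}
\Lambda(x)=\sup_{z\ge0}\ \bigl\{\varphi(z)-\langle\one-x,z\rangle\bigr\}.
\end{equation}
This function is convex and lower semicontinuous, with $0\le\Lambda\le\bar c$ and $\Lambda(0)=0$.

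A \emph{price law} specifies a bounded non-negative random price for each type. We identify it with the function $x(t)=(x_j(t))_{j\in J}$, where $x_j(t)$ is the probability that a price of type $j$ exceeds $t$. Given a pattern drawn from $\mu$, let $Q_1,\dots,Q_R$ be independent prices of types $j_1,\dots,j_R$. We define
\begin{equation}
\label{F}
F(x)=\E\max\{0,w_1-Q_1,\dots,w_R-Q_R\}+\frac1\alpha\int_0^\infty\Lambda(x(t))\,dt .
\end{equation}
The first term is a student's surplus when she faces random prices. The second replaces the term ``price times capacity'' of linear programming duality.

\section{Maximum weight matchings with bounded lists}
\label{weight}
In this section we prove that $\OPT/n$ tends to $\min F$. We show that a minimiser of $F$ reproduces itself under a local exchange of offers and prices. That exchange then supplies both a fractional matching and a matching upper bound. We begin with two facts about matroids.

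\begin{lemma}
\label{concave}
The function $\varphi$ is concave. Its derivative $\partial_j\varphi(z)$ is the probability that a new application of type $j$ is not spanned by a Poisson family of applications with means $z$. This derivative is continuous, is non-increasing in $z$, and equals $1$ at $z=0$.
\end{lemma}
\begin{proof}
Differentiating the Poisson probabilities gives $\partial_j\varphi(z)=\E[\capa(a+e_j)-\capa(a)]$, where $e_j$ is a unit vector. The claims about derivatives follow. Differentiating again shows that the Hessian is the expectation of the matrix with entries
\[
\capa(a+e_i+e_j)-\capa(a+e_i)-\capa(a+e_j)+\capa(a).
\]
Contract the applications counted by $a$. The entry is $-1$ if two distinct new applications of types $i$ and $j$ are then parallel non-loops, and is $0$ otherwise. This relation between types is symmetric and transitive. Hence the matrix is minus a sum of all-ones blocks, and is negative semidefinite.
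\end{proof}

Suppose that each element $e$ of a finite loopless matroid has a real value $v_e$. Its \emph{threshold} $\tau_e$ is the least $t\ge0$ such that $e$ is not spanned by $\{f\ne e:v_f>t\}$.

\begin{lemma}
\label{threshold}
\begin{enumerate}
\item[(a)] The set $\{e:v_e>\tau_e\}$ is independent.
\item[(b)] Every independent set $I$ satisfies $\sum_{e\in I}(v_e+\tau_e)\le\sum_{e:\,v_e\ge\tau_e}(v_e+\tau_e)$.
\item[(c)] If $v_e\ne\tau_e$ for all $e$, then $\sum_{e:\,v_e>\tau_e}v_e$ is the integral over $t\ge0$ of the matroid rank of $\{e:v_e>t\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ be the output of the matroid greedy algorithm on the elements of positive value. For each $t\ge0$, the set $B_t=\{e\in B:v_e>t\}$ is a basis of $\{e:v_e>t\}$. Taking $t=v_e$ shows that $v_e\ge\tau_e\ge0$ for $e\in B$.

Now let $f\notin B$, so that $\tau_f$ is the least $t\ge0$ for which $B_t$ does not span $f$. If $B+f$ is independent, then $v_f\le0=\tau_f$. Otherwise let $C$ be the circuit in $B+f$. Then $v_f\le\tau_f=\min_{e\in C-f}v_e$. Each $e\in C-f$ is spanned by $C-e$, whose values are all at least $v_f$. Thus $\tau_e\ge v_f$, and so $v_e+\tau_e\ge v_f+\tau_f$.

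These are the optimality conditions for $B$ to be a maximum weight independent set under the weights $v+\tau$. We have also shown that
\[
\{e:v_e>\tau_e\}\subseteq B\subseteq\{e:v_e\ge\tau_e\}.
\]
Parts (a) and (b) follow, since $v+\tau$ is non-negative on the last set. Part (c) follows from $\sum_{e\in B}v_e=\int_0^\infty|B_t|\,dt$.
\end{proof}

Let all weights lie in $[-W,W]$. We call $\mu$ \emph{regular} if every sequence of types has positive probability and, given the types, the weights have a positive joint density on $[-W,W]^R$. For a price law $x$, a student's $r$th \emph{offer} is
\[
O_r=w_r-\max\bigl(\{0\}\cup\{w_i-Q_i:i\ne r\}\bigr).
\]
It is the most that she would pay for her $r$th application to be accepted. The mean number of offers of type $j$ above $t$, per department, is
\[
z_j(t)=\alpha\sum_{r=1}^R\Pr(j_r=j,\ O_r>t).
\]
Given $j_r$, the variables $O_r$ and $Q_r$ are independent. If $\mu$ is regular, then $O_r\ne Q_r$ almost surely, and $z_j(t)>0$ for all $j$ and $0\le t<W$.

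\begin{lemma}
\label{equil}
The functional $F$ attains its minimum at a price law $x$ supported on $[0,W]$. If $\mu$ is regular, then this law satisfies
\begin{equation}
\label{fixed}
x(t)=\one-\nabla\varphi(z(t))\qquad(t\ge0)
\end{equation}
and
\begin{equation}
\label{value}
F(x)=\E\sum_{r}w_r\one\{O_r>Q_r\}.
\end{equation}
\end{lemma}
\begin{proof}
Capping prices at $W$ does not change the first term of (\ref{F}) and does not increase the second. By Helly's theorem, a minimising sequence supported on $[0,W]$ has a subsequence converging for almost every $t$. The first term converges along it, and Fatou's lemma applies to the second. Hence the limit $x$ is a minimiser.

Suppose that $\mu$ is regular, and put $x'(t)=\one-\nabla\varphi(z(t))$. The function $z$ is non-increasing and right-continuous, and vanishes for $t\ge W$. By Lemma \ref{concave}, $x'$ is therefore a price law, and concavity gives
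\[
\Lambda(x'(t))=\varphi(z(t))-\langle\one-x'(t),z(t)\rangle .
\]

Consider the mixture $(1-\varepsilon)x+\varepsilon x'$. The student's surplus depends on $Q_r$ only through the summand
\[
(O_r-Q_r)^+=\int_0^\infty\one\{Q_r\le t<O_r\}\,dt .
\]
The first term of (\ref{F}) is a polynomial in $\varepsilon$, and its derivative at $0$ is thus $\alpha^{-1}\int\langle z,x-x'\rangle\,dt$. Minimality of $x$ and convexity of $\Lambda$ now give
\[
0\le\int\bigl(\langle z,x-x'\rangle+\Lambda(x')-\Lambda(x)\bigr)\,dt
=\int\bigl(\varphi(z)-\langle\one-x,z\rangle-\Lambda(x)\bigr)\,dt .
\]
The last integrand is non-positive by (\ref{Lambda}). So, for almost every $t$, the vector $z(t)$ attains the supremum defining $\Lambda(x(t))$. For $t<W$ this vector is strictly positive, so the gradient vanishes there. This proves (\ref{fixed}) almost everywhere on $[0,W)$, and right-continuity extends it to all such $t$. For $t\ge W$ both sides are zero.

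To prove (\ref{value}), give a department a Poisson process of applications, with a mean number $z_j(t)$ having type $j$ and value above $t$. By Lemma \ref{concave} and (\ref{fixed}), the threshold of an additional application of type $j$ has law $x_j$. Lemma \ref{threshold}(c) and Mecke's formula for Poisson processes yield
\[
\int_0^\infty\varphi(z(t))\,dt=\alpha\,\E\sum_rO_r\one\{O_r>Q_r\}.
\]
Also $\int\langle\one-x,z\rangle\,dt=\alpha\,\E\sum_r(O_r-Q_r)^+$. Subtracting shows that the second term of (\ref{F}) is $\E\sum_rQ_r\one\{O_r>Q_r\}$. The first term is $\E\sum_r(w_r-Q_r)\one\{O_r>Q_r\}$, and (\ref{value}) follows.
\end{proof}

\begin{lemma}
\label{transfer}
If $\mu$ is regular, then $\E\,\OPT/n\to\min F$.
\end{lemma}
\begin{proof}
Let $x$ be given by Lemma \ref{equil}, and let $I$ denote the random instance. Give each application $e$ an independent initial price $q^0_e$, drawn from $x$ according to its type. For $h\ge0$, put
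\[
o^h_e=w_e-\max\bigl(\{0\}\cup\{w_f-q^h_f:f\ne e\text{ has the same student as }e\}\bigr).
\]
Let $q^{h+1}_e$ be the threshold of $e$ in its department under the values $o^h$. All prices lie in $[0,W]$ and all offers in $[-2W,W]$. Fix $h$, and abbreviate $o=o^h$, $q=q^h$ and $q'=q^{h+1}$.

\medskip\noindent{\bf A lower bound.}
A student's applications form a matroid of rank one. Under the values $w-q$ its thresholds are $w-o$. By Lemma \ref{threshold}(a), the set $\{e:o_e>q_e\}$ respects the student constraints, and $\{e:o_e>q'_e\}$ respects the department constraints. Put
\[
f_e=\Pr(o_e>q_e\mid I),\qquad g_e=\Pr(o_e>q'_e\mid I).
\]
Then $\min\{f,g\}$ is a fractional matching, so
\begin{equation}
\label{lower}
\OPT\ge\sum_ew_ef_e-W\sum_e|f_e-g_e| .
\end{equation}

\medskip\noindent{\bf An upper bound.}
Choose an optimal matching as a function of $I$. Apply Lemma \ref{threshold}(b) to it at every student and every department. Adding these inequalities and averaging over the initial prices gives
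\begin{align}
2\,\OPT\le{}&\sum_e\E\bigl[(2w_e-o_e-q_e)\one\{o_e\ge q_e\}+(o_e+q'_e)\one\{o_e\ge q'_e\}\bigm| I\bigr]\notag\\
&+\sum_e\bigl|\E[q_e-q'_e\mid I]\bigr| .\label{upper}
\end{align}

\medskip\noindent{\bf Passing to a tree.}
View applications as edges between students and departments. Each summand in (\ref{lower}) and (\ref{upper}) is a bounded function of a neighbourhood of $e$ whose radius depends only on $h$. Let $e$ be the $r$th application of a fixed student. Breadth-first exploration and Poisson approximation show that its neighbourhood converges in total variation to that of $e$ in the following tree $T$. The initial student has a pattern drawn from $\mu$, and each of her applications leads to a new department. For each position $i\le R$, a department receives a Poisson$(\alpha)$ number of further students, attached by their $i$th applications. These students have independent patterns, and their other applications lead to new departments.

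We may therefore compute the limiting expectations on $T$. Given the type of $e$, the two sides of $e$ are independent. The offer $o^h_e$ is computed on the student's side, and the prices $q^h_e,q^{h+1}_e$ on the department's side. By (\ref{fixed}) and induction on $h$, these prices have law $x$. Hence both $(w_e,o_e,q_e)$ and $(w_e,o_e,q'_e)$ are distributed as $(w_r,O_r,Q_r)$. By (\ref{value}), the expectations of the first sums in (\ref{lower}) and (\ref{upper}), divided by $n$, tend to $F(x)$ and $2F(x)$ respectively.

\medskip\noindent{\bf The error terms.}
Let $\pi^h(t)=\Pr(q^h_e<t\mid T)$. This is measurable with respect to the $\sigma$-field $\mathcal F_h$ generated by the type of $e$ and the first $h$ generations of students on the department's side, including their patterns.

Consider the applications leading away from $e$ out of generation $h$ (for $h=0$, take $e$ itself). Given $\mathcal F_h$, their prices $q^1$ are independent with law $x$, as are their prices $q^0$. Moreover $q^{h+1}_e$ is the same function of the former as $q^h_e$ is of the latter. Thus $\pi^h(t)$ is a bounded martingale in $h$, and
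\[
\delta_h(j,t)=\E\bigl[\,|\pi^h(t)-\pi^{h+1}(t)|\bigm|e\text{ has type }j\bigr]\longrightarrow0
\]
for every $j$ and $t$. Independence of the two sides gives
\[
\E|f_e-g_e|\le\E\,\delta_h(j_r,O_r),\qquad
\E\bigl|\E[q_e-q'_e\mid T]\bigr|\le\E\int_0^W\delta_h(j_r,t)\,dt .
\]
The law of $(j_r,O_r)$ does not depend on $h$, so both bounds tend to zero by bounded convergence. Letting $n\to\infty$ and then $h\to\infty$ in (\ref{lower}) and (\ref{upper}) proves the lemma.
\end{proof}

Both $\OPT/n$ and $\min F$ change little when the weights do. This allows us to remove regularity.

\begin{theorem}
\label{main}
In the bounded-list model, for every department and every distribution $\mu$ with bounded weights,
\[
\frac{\OPT}{n}\longrightarrow\min_x F(x)
\]
in probability and in expectation, where the minimum is over all price laws.
\end{theorem}
\begin{proof}
Choose $W$ so that all weights lie in $[-W+1,W-1]$, and let $0<\eta<1$. With probability $\eta$, replace a pattern by one with independent uniform types and independent uniform weights in $[-W,W]$. Otherwise add independent uniform noise from $[-\eta,\eta]$ to its weights. The resulting distribution is regular. The change in $\E\,\OPT/n$ is $O(\eta)$, and so is the change in $F(x)$, uniformly in $n$ and $x$. Lemma \ref{transfer} and $\eta\to0$ give convergence in expectation.

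Changing one student's applications changes $\OPT$ by at most $W$. Its variance is therefore $O(n)$ by the Efron--Stein inequality, which gives convergence in probability.
\end{proof}

For example, take $|J|=1$ and let all capacities and weights be $1$. Then $\Lambda(x)=x+(1-x)\ln(1-x)$, and the limit is $\min_{0\le x\le1}\{1-x^R+\Lambda(x)/\alpha\}$. This recovers the known matching number of the random bipartite graphs used in cuckoo hashing \cite{FM12,BLS13}.

\section{Attainable profiles}
\label{profiles}
Now let each entry of a pattern carry a rank in $\{1,\dots,R\}$ in place of a weight, or be void. Tied lists and lists of varying length are both covered. For $w\in\mathbb R^R$, give entries of rank $r$ the weight $w_r$ and void entries the weight $-1$. Let $H(w)$ be the resulting value of $\min F$, and define
\[
\Pi=\{y\in\mathbb R^R:\langle w,y\rangle\le H(w)\text{ for all }w\in\mathbb R^R\}.
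\]
Theorem \ref{main} describes the convex hull of the profiles. The next lemma shows that the profiles almost fill their hull.

\begin{lemma}
\label{mix}
For matchings $M,M'$ and $\sigma\in[0,1]$, some matching has a profile within distance $O(n^{3/4})$ of $\sigma\rho(M)+(1-\sigma)\rho(M')$.
\end{lemma}
\begin{proof}
At each project, pair as many applications of $M\setminus M'$ as possible with applications of $M'\setminus M$. At each lecturer, do the same with the applications left over. Separately, pair the two applications of each student who has one in each set.

Take $M\cap M'$ together with any subset of $M\oplus M'$ that contains no whole pair. Its load on any student, project or lecturer is at most the larger of the loads in $M$ and $M'$. It is therefore a matching.

Each application lies in at most two pairs, so the pairs form alternating paths and cycles. Discard $O(\sqrt n)$ applications so that each component has size at most $\sqrt n$. Independently in each component, keep the applications of $M$ with probability $\sigma$, and otherwise those of $M'$. The expected profile is within $O(\sqrt n)$ of the target, and each coordinate has variance $O(n^{3/2})$.
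\end{proof}

\begin{theorem}
\label{body}
In the bounded-list model, the set $\{\rho(M)/n:M\text{ is a matching}\}$ converges to $\Pi$ in Hausdorff distance, in probability. Hence, for every continuous function $\psi$, the maximum of $\psi(\rho(M)/n)$ over all matchings converges in probability to $\max_\Pi\psi$.
\end{theorem}
\begin{proof}
These sets lie in the unit simplex, so their support functions are uniformly Lipschitz. By Theorem \ref{main} the support functions converge in probability to $H$ at each point, and hence uniformly on the unit sphere. The convex hulls thus converge to $\Pi$. Each point of a hull is a convex combination of at most $R+1$ normalised profiles. Applying Lemma \ref{mix} at most $R$ times places it within $O(n^{-1/4})$ of a normalised profile.
\end{proof}

\section{Minimum cost maximum matchings with complete lists}
\label{complete}
We turn to the complete-list model and assume that $n\le m\bar c$, so that maximum matchings assign everyone. We show that the last few students can be assigned cheaply, which reduces the problem to bounded lists.

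Let $N=m|J|$ be the number of projects, and put $D=|J|\bar c$. For a set $X$ of projects, let $\capa(X)$ be the largest number of students that the capacities allow on $X$. This function is subadditive, and $|X|/D\le\capa(X)\le D|X|$. Constants in this section may depend on the department, $\lambda$ and $\alpha$.

\begin{lemma}
\label{expand}
There is an integer $C$ such that the following hold with probability $1-O(n^{-2})$.
\begin{enumerate}
\item[(i)] For every set $X$ of projects with $1\le|X|\le N/2$, fewer than $|X|/(2D)$ students have their first $C$ choices all in $X$.
\item[(ii)] Let $X$ be any non-empty set of projects, and let $Y$ be any set of at least $N/(2D)$ students that omits at most $2D|X|$ students. Then some member of $Y$ gives some member of $X$ a rank of at most $C\ln(eN/|X|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $b=|X|$ and put $\beta=(eN/b)^b\ge eN$. There are at most $\beta$ choices of $X$. Since $n\le2DN$, there are at most $\beta^{2D}$ sets of at most $2Db$ students.

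Popularities have bounded ratios, so there is a constant $\gamma>0$ with two properties. First, for $b\le N/2$, a student whose choices so far lie in $X$ next chooses from $X$ with probability at most $(b/(eN))^\gamma$. Second, a student who has so far avoided $X$ next chooses from $X$ with probability at least $\gamma b/N$.

Thus a given $X$ and a given set of $\lceil b/(2D)\rceil$ students violate (i) with probability at most $\beta^{-\gamma C/(2D)}$. A given pair $(X,Y)$ violates (ii) with probability at most $\beta^{-\gamma C/(4D)}$. For large $C$ the union bound is at most $2\beta^{-3}$ for each $b$, and we sum over $b\le N$.
\end{proof}

\begin{lemma}
\label{augment}
Suppose that (i) and (ii) hold. Every matching that leaves $k\ge1$ students unassigned has an augmenting path whose new applications have total rank at most $C'\ln^2(en/k)$, where $C'$ is a constant.
\end{lemma}
\begin{proof}
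In the residual network, let each arc from a student to a project have its rank as length. Give all other arcs length zero. Let $X_t$ and $Y_t$ be the projects and students within distance $t$ of the source. Every student in $Y_t$ has her first $r$ choices in $X_{t+r}$.

Suppose that the sink is at distance greater than $t$. A lecturer within distance $t$ is then full, and all her students are in $Y_t$. For any other lecturer, each of her projects in $X_t$ is full, and its students are in $Y_t$. Hence
\begin{equation}
\label{ball}
|Y_t|\ge k+\capa(X_t).
\end{equation}
By (i), either $|X_{t+C}|>N/2$ or $|X_{t+C}|>2D|Y_t|\ge2k+2|X_t|$. So within distance $O(\ln(en/k))$ we reach the sink or more than half of the projects.

In the latter case put $b=N-|X_t|$. As long as the sink has not been reached, (\ref{ball}) gives $|Y_t|\ge N/(2D)$ and
\[
0\le n-|Y_t|\le m\bar c-\capa(X_t)-k\le Db-k .
\]
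By (ii), fewer than $b/2$ projects remain unreached after a further distance $C\ln(2eN/b)$. The display also shows that $b\ge k/D$. There are therefore $O(\ln(en/k))$ such halvings, each of length $O(\ln(en/k))$.
\end{proof}

For complete lists, the department and the popularities enter only through the function of one variable
\[
\Gamma(y)=\sup_{s\ge0}\ \{\varphi(s\lambda)-(1-y)s\}\qquad(0\le y\le1).
\]

\begin{theorem}
\label{cost}
In the complete-list model with $n\le m\bar c$, the cost of a minimum cost maximum matching, divided by $n$, converges in probability and in expectation to the finite constant
\begin{equation}
\label{constant}
1+\sup_{K,\;y\in[0,1]^K}\ \sum_{k=1}^K\Bigl(y_1y_2\cdots y_k-\frac{\Gamma(y_k)}{\alpha}\Bigr).
\end{equation}
In the uniform market, $\alpha=1$ and $\Gamma(y)=y+(1-y)\ln(1-y)$, with $0\ln0=0$.
\end{theorem}
\begin{proof}
{\bf Truncating the lists.}
Let $Z$ be the minimum cost of assigning everyone. For a positive integer $\theta$, let $Z_\theta\le Z$ be the minimum cost when students may be left unassigned at a cost of $\theta$ each.

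Suppose that the event of Lemma \ref{expand} holds. Applying Lemma \ref{augment} repeatedly to the empty matching gives $Z\le C_1n$ for a constant $C_1$. A matching attaining $Z_\theta$ therefore leaves at most $C_1n/\theta$ students unassigned. Completing it shows that, for $\theta\ge C_1$,
\[
0\le\frac{Z-Z_\theta}{n}\le C'\int_0^{C_1/\theta}\ln^2(e/u)\,du .
\]
The right-hand side tends to zero as $\theta\to\infty$. The exceptional event contributes $o(1)$ to $\E Z/n$, because $Z/n\le N$.

Now $\theta n-Z_\theta$ is the maximum weight of a matching with $R=\theta$ and $w_r=\theta-r$. Drawing the first $\theta$ choices with replacement alters $O(1)$ lists in expectation. It gives the bounded-list model with independent types of law $\lambda$. By Theorem \ref{main},
\[
\frac{Z_\theta}{n}\longrightarrow\max_x\Bigl\{\E\min\{\theta,\min_r(r+Q_r)\}-\frac1\alpha\int_0^\infty\Lambda(x(t))\,dt\Bigr\}.
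\]
These limits increase with $\theta$ and are at most $C_1$. Hence $Z/n$ converges, in both senses, to $\sup_xG(x)$, where
\[
G(x)=\E\min_{r\ge1}(r+Q_r)-\frac1\alpha\int_0^\infty\Lambda(x(t))\,dt .
\]

\medskip\noindent{\bf Evaluating the supremum.}
The $Q_r$ are now independent, with $\Pr(Q_r>t)=y(t)=\langle\lambda,x(t)\rangle$. Integrating the tail of the minimum gives
\[
\E\min_{r\ge1}(r+Q_r)=1+\int_0^1\sum_{k\ge1}y(u)y(u+1)\cdots y(u+k-1)\,du .
\]
Restricting (\ref{Lambda}) to $z=s\lambda$ shows that $\Lambda(x(t))\ge\Gamma(y(t))$. Bounding the resulting sum separately for each $u$, we see that $G(x)$ is at most (\ref{constant}).

Conversely, take $y_1,\dots,y_K$. Sorting them into non-increasing order does not decrease the sum in (\ref{constant}). As $s$ runs from $0$ to $\infty$, the vector $\one-\nabla\varphi(s\lambda)$ increases continuously from $0$ to $\one$. We can thus choose vectors $x^1\ge\dots\ge x^K$ on this curve, including its endpoint, with $\langle\lambda,x^k\rangle=y_k$. Concavity of $\varphi$ gives $\Lambda(x^k)=\Gamma(y_k)$; at the endpoint both sides equal $\bar c$. The price law equal to $x^k$ on $[k-1,k)$, and to zero from $K$ onwards, attains the required value.

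Finally, $\varphi(s)=1-e^{-s}$ in the uniform market, which gives the stated $\Gamma$.
\end{proof}

\section{The degree of a minimum cost maximum matching}
\label{degree}
In this section we work in the uniform market, and call a minimum cost perfect matching \emph{optimal}. To bound the rank of an assigned pair $(s,p)$, we give $s$ a project $a$ that she ranks well, and give $p$ to a student $b$ who ranks it at about $\ln n$. We must show that everyone else can be rearranged at a bounded extra cost.

Put $L=\lceil\ln^3n\rceil$, and use the capped costs $\kappa(s,p)=\min\{\rank(s,p),L\}$. On the event of Lemma \ref{expand}, and for large $n$, no $\kappa$-optimal matching contains a pair of cost $L$. Otherwise we could remove that pair and apply Lemma \ref{augment}. The capped and uncapped costs then have the same optimal matchings, so we use $\kappa$ from now on.

Let $Z$ be the optimal cost; by Theorem \ref{cost}, $\E Z=O(n)$. Let $Z(S;P)$ be the optimal cost after deleting the students in $S$ and equally many projects $P$, without changing any other cost. For $b\ne s$ and $a\ne p$, define
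\[
\Delta_{sp}(a,b)=Z(s,b;p,a)-Z(s;p).
\]
If $(s,p)$ belongs to an optimal matching, then $Z=\kappa(s,p)+Z(s;p)$. Consequently
\begin{equation}
\label{exchange}
\kappa(s,p)\le\kappa(s,a)+\kappa(b,p)+\Delta_{sp}(a,b).
\end{equation}

There is a standard description of $\Delta_{sp}$ by shortest paths. Take an optimal matching of the instance without $s$ and $p$. Direct its pairs from project to student with length $-\kappa$, and all other pairs from student to project with length $\kappa$. This \emph{residual digraph} has no negative cycle, and $\Delta_{sp}(a,b)$ is the distance from $a$ to $b$.

\begin{lemma}
\label{quad}
For every $\eta>0$ there is $\beta>0$ such that the following holds with probability at least $1-\eta$ for all large $n$. At least $\beta n^4$ ordered quadruples with $b_1\ne b_2$ and $a_1\ne a_2$ satisfy $Z(b_1,b_2;a_1,a_2)\le Z$.
\end{lemma}
\begin{proof}
Let $I$ be the instance and $K$ a large integer. Choose distinct students $b_1,b_2$ at random and resample their lists. Call the new instance $I'$ and its optimal cost $Z'$. Put $g(I)=\Pr(Z'\le Z\mid I)$.

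Suppose that the same two lists are resampled $K$ times. By exchangeability, $Z$ is strictly below all $K$ new optima with probability at most $1/(K+1)$. Given $I$, this event has probability at least $1-Kg(I)$. Thus $g(I)\ge1/(2K)$ except with probability at most $2/K$.

The instance $I'$ has the law of $I$ and is independent of $(b_1,b_2)$. Choose an optimal matching as a function of $I'$. The probability that it gives $b_1$ or $b_2$ a cost above $K^3$ is $O(K^{-3})$. By Markov's inequality, the conditional probability of this given $I$ is at most $1/(4K)$, except with probability $O(K^{-2})$.

Fix $I$ outside both exceptional events. With probability at least $1/(4K)$, there are distinct projects $a_1,a_2$, with $a_i$ among the first $K^3$ new choices of $b_i$, such that $Z(b_1,b_2;a_1,a_2)\le Z'\le Z$. Any particular quadruple arises in this way with probability at most $2K^6/n^4$. We may therefore take $\beta=1/(8K^7)$, with $K$ large enough in terms of $\eta$.
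\end{proof}

Given $\delta$ and $K$, we call a project $a\ne p$ \emph{good for} $(s,p)$ if $\Delta_{sp}(a,b)\le K$ for at least $(1-2\delta)n$ students $b\ne s$. This property does not depend on the list of $s$.

\begin{lemma}
\label{good}
For all $\eta,\delta>0$ there is $K$ such that the following holds with probability at least $1-\eta-o(1)$. For every pair $(s,p)$ in an optimal matching, all but at most $2\delta n$ projects are good for $(s,p)$.
\end{lemma}
\begin{proof}
Assume the event of Lemma \ref{quad}, and put $\gamma=\min\{\delta,\beta/16\}$. For a large constant $K_1$, we may also assume that
\begin{quote}
$(*)$ any $\gamma n$ or more students and any $\gamma n$ or more projects are joined by a pair of rank at most $K_1$.
\end{quote}
Indeed, $(*)$ fails with probability at most $4^ne^{-K_1\gamma^2n}$.

Let $M$ be an optimal matching containing $(s,p)$. Take dual variables with $u_b+v_a\le\kappa(b,a)$ for all pairs, and equality on $M$. Mark the $\lceil\gamma n\rceil$ students with largest $u$ and the $\lceil\gamma n\rceil$ projects with largest $v$. By $(*)$, $u_b+v_a\le K_1$ whenever $b$ and $a$ are unmarked. At least $\beta n^4/2$ of the quadruples in Lemma \ref{quad} have no marked member.

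For such a quadruple, let $M'$ attain $Z(b_1,b_2;a_1,a_2)$. Then $M\oplus M'$ consists of cycles and two disjoint paths, each joining some $a_i$ to some $b_{i'}$. Switching $M$ along a cycle does not reduce its cost. Switching along a path with ends $a$ and $b$ changes the cost by at least $-u_b-v_a\ge-K_1$. The total change is at most zero, so each path changes the cost by at most $K_1$.

One of the two paths avoids the pair $(s,p)$, and hence both its vertices. Its ends satisfy $\Delta_{sp}(a,b)\le K_1$. A pair $(a,b)$ occurs in at most $4n^2$ quadruples, so at least $\beta n^2/8$ pairs have this property. There is therefore a set $A$ of at least $\gamma n$ projects, each within distance $K_1$ of at least $\gamma n$ students in the residual digraph of $M-(s,p)$.

For $a\in A$, apply $(*)$ to those students and then follow a matching arc. This shows that $\Delta_{sp}(a,b)\le2K_1$ for all but at most $\gamma n+1$ students $b$. Next apply $(*)$ to $A$. All but at most $\gamma n+1$ projects reach $A$ within distance $K_1$, through their assigned students. For large $n$ these projects are good with $K=3K_1$.
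\end{proof}

We now need a suitable student $b$ who ranks $p$ well. The suitable students are not independent of the ranks given to $p$, since the other ranks on a list reveal where $p$ stands. The next lemma overcomes this dependence.

\begin{lemma}
\label{holes}
Fix $K$ and $\varepsilon,\delta>0$ with $(1-3\delta)(1+\varepsilon)>1+\varepsilon/2$, and put $\theta=\lceil(1+\varepsilon)\ln n\rceil$. For given $s$, $p$ and $a\ne p$, let $B=\{b\ne s:\Delta_{sp}(a,b)\le K\}$. The probability that $|B|\ge(1-2\delta)n$ and that $\rank(b,p)>\theta$ for all $b\in B$ is $O(n^{-1-\varepsilon/2})$.
\end{lemma}
\begin{proof}
Generate the list of each $b\ne s$ in two steps. First order the projects uniformly subject to $p$ being last. Then exchange $p$ with the project in an independent uniform position, possibly itself. Condition on the first step, and put $\xi_b=\min\{\rank(b,p),L\}$.

The $\xi_b$ are independent and take each value below $L$ with probability $1/n$. If $\xi_b<L$, we say that $b$ has a \emph{hole} in position $\xi_b$. On the projects other than $p$, the only effect of the second step is to raise to $L$ the cost of each pair displaced by a hole.

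The probability of more than $\delta n$ holes is at most $2^n(L/n)^{\delta n}$, which is negligible. Call $\xi$ \emph{bad} if it has at most $\delta n$ holes and the event in the statement occurs.

For a bad $\xi$, choose an optimal matching without $s$ and $p$, and a shortest path tree from $a$ in its residual digraph. Together they use a set $U$ of at most $2n$ pairs. The set $U$ contains matchings attaining $Z(s;p)$ and every $Z(s,b;p,a)$. Raising costs outside $U$ changes none of these values, and so does not change $B$.

Form a family $\mathcal X(\xi)$ of outcomes as follows. Each $b\in B$ without a hole may either stay as she is, or acquire a hole in a position at most $\theta$ whose pair lies outside $U$. Let $h_b\le\theta$ be her number of permitted positions. Then $\sum_bh_b\ge(1-3\delta)n\theta-2n$, so for large $n$,
\[
\Pr(\mathcal X(\xi))\ge\Pr(\xi)\prod_b\Bigl(1+\frac{h_b}{n}\Bigr)\ge\Pr(\xi)\,n^{1+\varepsilon/2}.
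\]
From any member of $\mathcal X(\xi)$ we can recover $\xi$: compute $B$, and erase the holes that its members have in positions at most $\theta$. The families are therefore disjoint. Summing over all bad $\xi$ proves the lemma.
\end{proof}

\begin{theorem}
\label{deg}
Fix $\varepsilon>0$. In the uniform market, with high probability, every minimum cost perfect matching has degree at most $(1+\varepsilon)\ln n$, and every perfect matching has degree at least $(1-\varepsilon)\ln n$.
\end{theorem}
\begin{proof}
We may assume that $\varepsilon<1$. For the lower bound, which is standard, count the projects that nobody ranks among her first $r=\lfloor(1-\varepsilon)\ln n\rfloor$ choices. Their expected number is $n(1-r/n)^n\to\infty$, and their indicators are pairwise negatively correlated. By Chebyshev's inequality, such a project exists with high probability.

For the upper bound fix $\eta>0$. Choose $\delta$ small enough for Lemma \ref{holes} and so that $(2\delta)^\varepsilon\le e^{-3}$. Take $K$ from Lemma \ref{good}. We exclude two further events.

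First, consider a pair $(s,p)$ for which at most $2\delta n$ projects are not good. The good projects are independent of the list of $s$. So her first $\lceil\varepsilon\ln n\rceil$ choices include none of them with probability at most $n^{-3}$. With high probability this happens for no pair.

Second, the event of Lemma \ref{holes} is also independent of the list of $s$. The expected number of triples $(s,p,a)$ for which it occurs, and for which $s$ ranks both $p$ and $a$ at most $L$, is
\[
O\bigl(n^3(L/n)^2n^{-1-\varepsilon/2}\bigr)=o(1).
\]

Thus the following holds with probability at least $1-\eta-o(1)$. Every pair $(s,p)$ in an optimal matching has rank below $L$, and admits a good project $a$ with $\rank(s,a)\le\lceil\varepsilon\ln n\rceil$. For this $a$ there is a student $b$ with $\Delta_{sp}(a,b)\le K$ and $\rank(b,p)\le\theta$. By (\ref{exchange}),
\[
\rank(s,p)\le\lceil\varepsilon\ln n\rceil+\theta+K\le(1+3\varepsilon)\ln n
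\]
for large $n$. Since $\eta$ and $\varepsilon$ are arbitrary, the theorem follows.
\end{proof}

\section{Numerical evaluation}
\label{numbers}
Any finite sequence gives a lower bound on (\ref{constant}). For the uniform market, take
\[
y=(0.9993,\ 0.9981,\ 0.995,\ 0.987,\ 0.967,\ 0.922,\ 0.832,\ 0.675,\ 0.449,\ 0.205,\ 0.044).
\]
To five decimal places, the products $y_1\cdots y_k$ sum to $7.27351$, the $y_k$ sum to $8.07340$, and the terms $-(1-y_k)\ln(1-y_k)$ sum to $1.63025$. The limit therefore exceeds $1.830$.

For equally popular projects of capacity one, each with its own lecturer, the stationarity equations of (\ref{constant}) are
\[
-y_k\ln(1-y_k)=\alpha\sum_{i\ge k}y_1\cdots y_i .
\]
Table \ref{values} shows the values obtained by solving them numerically. We have not certified these as global maxima, and none of our theorems relies on them.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccc|}
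\hline
Students per project, $\alpha$ & $1/2$ & $5/6$ & $1$\\ \hline
Average rank & $1.26$ & $1.52$ & $1.8308$\\ \hline
\end{tabular}
\caption{Numerical values of the limiting minimum average rank}
\label{values}
\end{table}

\section{Conclusion}
\label{concl}
We have reduced large random {\sc spa} instances with bounded lists to a minimisation over price laws. This gave the limiting set of profiles and, for complete lists, the limiting minimum average rank. In the uniform market, minimising cost also minimises the degree to first order. Three questions remain outside our results.
\begin{enumerate}
\item Theorem \ref{body} covers continuous criteria. Exact lexicographic optimality, and exact maximum cardinality with bounded lists, are sensitive to $o(n)$ students, so we make no claim about them. Which discontinuous criteria can be read off from $\Pi$?
\item Can lecturer lower quotas be included by allowing negative prices?
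\item Is the degree in Theorem \ref{deg} within a bounded distance of $\ln n$ in probability, and what replaces $\ln n$ when there is spare capacity?
\end{enumerate}

\end{document}
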